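# Sphere Packing and the Cumulative Regret of the Piyavskii–Shubert Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki and Liu (2026) bound the cumulative regret of the Piyavskii–Shubert (PS) algorithm on $L$-Lipschitz functions on $[0,1]^d$ by $3\sqrt d\,LT^{(d-1)/d}$. We show that sphere packing governs how far the constant $3$ can be lowered. Call a run nearly exact if it departs from the PS rule in only a small fraction of rounds, with a correspondingly small total maximization error. The fraction may decay at any subexponential rate in $d$. For every initial point and tie-breaking rule, the worst-case constant of such runs, as $T\to\infty$ and then $d\to\infty$, is $(2\phi_d^{1/d}+o(1))/\sqrt{2\pi e}$, where $\phi_d$ is the optimal sphere packing density. These runs therefore attain the minimax constant if and only if $\phi_d=2^{-d+o(d)}$. For fully exact runs we prove the upper bound only, which in high dimension replaces $3$ by less than $1/\pi$. In the noisy setting, we answer a question of Ozaki and Liu by showing that the logarithmic factor in the regret of their algorithm LiP-UCB cannot be removed.

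**Table 1.** Comparison of bounds. The first three rows give the coefficient of $\sqrt d\,LT^{(d-1)/d}$ without noise. Our entries in those rows hold as $T\to\infty$, up to $o(1)$ as $d\to\infty$.

| Quantity | Ozaki and Liu (2026) | This work |
|---|---|---|
| Minimax regret | between $0.060$ and $3$ | $1/\sqrt{2\pi e}\approx0.242$ |
| Exact PS | at most $3$ | at most $2\phi_d^{1/d}/\sqrt{2\pi e}<0.319$ |
| Nearly exact PS | — | equal to $2\phi_d^{1/d}/\sqrt{2\pi e}$ |
| Factor $(\log T)^{1/(d+2)}$ for LiP-UCB | upper bound | matching lower bound |

## 1 Introduction

The PS algorithm (Piyavskii, 1972; Shubert, 1972) maximizes a Lipschitz function by always querying a point where the best upper bound implied by the data is largest. Hansen, Jaumard and Lu (1991) found sharp constants for its number of evaluations on an interval. Bouttier et al. (2020) bounded this number by packing numbers in every dimension, allowing inexact maximization. Its cumulative regret was studied by Gokcesu and Gokcesu (2024) and then by Ozaki and Liu (2026), who showed that it is within a universal factor of the minimax regret.

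The two sides of that comparison come from different geometric problems. Worst-case Lipschitz optimization is a covering problem (Sukharev, 1971), and in high dimension coverings meet the volume bound up to polynomial factors (Rogers, 1957). The upper bounds for PS use only that its queries form a packing, and the exponential order of the densest packings is unknown. Since PS does not search for dense packings, one might expect a finer analysis to remove this dependence. We ask whether the algorithm can in fact be driven into a packing of nearly optimal density.

There are two obstacles. First, the early queries may already exclude almost all of the domain, leaving no room for the intended packing. Second, the later queries are chosen by the algorithm, and a single one may exclude exponentially many points of that packing.

We overcome the first obstacle by answering the early queries with random values drawn from a positive definite kernel. This makes the envelope nearly flat on most of the cube. For the second, we place a few seed queries on discs attached to a dense packing. After that, no query the algorithm can make excludes much of these discs.

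Random radii at uncovered points are familiar from graph decomposition (Linial and Saks, 1993) and online clustering (Fotakis and Koutris, 2011). The kernel we use is classical in packing bounds (see Cohn and Elkies, 2003). Using a small set to confine all its extensions is the idea of graph containers (Kleitman and Winston, 1982).

Our contributions are the following.

- We identify the high-dimensional regret constant of nearly exact PS in terms of $\phi_d$ (Theorem 3.1). The main step is a lower bound valid for every initial point and tie-breaking rule (Theorem 3.3).
- We deduce that asymptotic minimax optimality of nearly exact PS is equivalent to the exponential sharpness of Minkowski's packing bound (Corollary 3.6).
- We show that the regret bound of Ozaki and Liu for LiP-UCB is tight, including its logarithmic factor (Theorem 4.1).

Section 2 gives the setting, and Sections 3 and 4 treat the noiseless and noisy cases. Section 6 explains what remains open for fully exact runs. The proofs are in the appendices.

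## 2 Problem Setting

Let $\mathcal X=[0,1]^d$ with the Euclidean norm. We write $B(x,r)$ for the open ball and $v_d$ for the volume of the unit ball, so that $v_d^{-1/d}=(1+o(1))\sqrt{d/(2\pi e)}$. A set is *$s$-separated* if its distinct points are at distance at least $s$.

Let $\kappa_d$ be the supremum of the number of points per unit volume over periodic $1$-separated subsets of $\mathbb R^d$. The optimal sphere packing density is
$$\phi_d=2^{-d}v_d\kappa_d$$
(Cohn and Elkies, 2003, Appendix A). Since $2^{-d}\le\phi_d\le1$ and $v_d\ge(2/\sqrt d)^d$,
$$v_d^{-1/d}\le\kappa_d^{1/d}\le2v_d^{-1/d}\le\sqrt d.\tag{1}$$

Improvements of Minkowski's lower bound, such as that of Klartag (2025), gain only subexponential factors over $2^{-d}$. In the other direction, Zubrilina (2026, Theorem 1) proves
$$\limsup_{d\to\infty}\phi_d^{1/d}<\sqrt{e/(2\pi)},\tag{2}$$
which improves on the classical bound $2^{-0.599}$ of Kabatiansky and Levenshtein (1978). To our knowledge, it is open whether $\phi_d^{1/d}\to1/2$.

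Let $\mathrm{Lip}_L$ be the class of $L$-Lipschitz functions $f:\mathcal X\to[0,1]$, where $L>0$ is fixed and known. In round $t$, a policy queries $x_t$ and observes $f(x_t)+\eta_t$. We set
$$f^\star=\max f,\qquad\Delta_t=f^\star-f(x_t),\qquad R_T=\sum_{t=1}^T\Delta_t.$$

Without noise, $V_T$ denotes the minimax expected regret over randomized policies that know $T$. For a sequence $U=(U_T)$, its *lower and upper constants* $\underline c(U)$ and $\overline c(U)$ are the $\liminf$ and $\limsup$, as $T\to\infty$, of
$$\frac{U_T}{\sqrt d\,LT^{(d-1)/d}}.$$

## 3 The Noiseless Case

In this section $\eta_t=0$ and $d\ge2$.

### 3.1 The Piyavskii–Shubert Algorithm

The envelope after $t$ queries is
$$\hat f_t(x)=\min_{i\le t}\{f(x_i)+L\|x-x_i\|\}.$$
A *PS rule* $\pi$ consists of an initial point and a measurable map from each history to a maximizer of its envelope over $\mathcal X$. The *maximization errors* of an arbitrary query sequence are $\zeta_1=0$ and
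$$\zeta_t=\max_{\mathcal X}\hat f_{t-1}-\hat f_{t-1}(x_t)\qquad(t\ge2).$$

A sequence is an *$\alpha$-exact run of $\pi$* if it satisfies three conditions:

1. It starts at the initial point of $\pi$.
2. It follows $\pi$ in all but at most $\alpha T$ rounds.
3. Its errors satisfy $\sum_{t\le T}\zeta_t\le\alpha LT^{(d-1)/d}$.

Let $W_T^{\pi,\alpha}$ be the supremum of $R_T$ over $f\in\mathrm{Lip}_L$ and over these runs. The case $\alpha=0$ is the exact algorithm.

### 3.2 Regret Analysis

**Theorem 3.1.** *Let $0<\alpha_d\le1$ satisfy $\log(1/\alpha_d)=o(d)$. As $d\to\infty$, both $\underline c(W^{\pi,\alpha_d})$ and $\overline c(W^{\pi,\alpha_d})$ equal*
$$\frac{2\phi_d^{1/d}+o(1)}{\sqrt{2\pi e}},$$
*uniformly over PS rules $\pi$ and over $L>0$.*

The proof, in Appendix A.3, combines the next two results. The first refines the known packing argument.

**Proposition 3.2.** *Let $A_d=\frac d{d-1}\kappa_d^{1/d}$. For every $d\ge2$, $\alpha\ge0$ and PS rule $\pi$,*
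$$\sqrt d\;\overline c(W^{\pi,\alpha})\le\bigl(\sqrt{A_d}+\sqrt\alpha\bigr)^2.$$

By (2), exact PS thus has upper constant less than $1/\pi$ for all large $d$.

**Theorem 3.3.** *Let $k$ be an integer with $1\le k\le d/3$, and let $0<\varepsilon\le1/2$. Put*
$$\beta=64d^2e^{-\varepsilon k/4},\qquad r=\frac{(\varepsilon/40)^{k/d}}{1+3\varepsilon}\Bigl(\frac{\kappa_d}T\Bigr)^{1/d}.$$
*Suppose that $\beta\le1$ and that $T$ is large enough for $r\le\min\{1/(24d),1/(6L)\}$. For every PS rule $\pi$, there are $f\in\mathrm{Lip}_L$ and queries $x_1,\dots,x_T$, starting at the initial point of $\pi$, such that:*

1. *all but at most $\lceil\beta T\rceil$ rounds follow $\pi$;*
2. *each remaining round has $\zeta_t\le2\varepsilon Lr$;*
3. *$\Delta_t\ge Lr$ for every $t\le T$.*

Appendix A.2 contains the proof. By the third property, the lower bound also applies to the gap of the best query.

**Proof sketch.** Take $L=1$. A query with gap $a$ excludes a ball of radius $a$ from later selection. We build the run in three stages.

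In the first stage, $\pi$ runs exactly and receives random radii that vary by a factor of at most two. Lipschitz continuity permits this much variation. It is also enough to let the radius distribution follow the overlap kernel of two balls. Positive definiteness then forces the balls to cover the cube while their total volume is only $O(d\log d)$ (Lemma A.2). Shrinking them slightly uncovers most of the cube, so most points nearly maximize the envelope.

In the second stage, we attach $k$-dimensional discs to a dense packing and query a random seed on about a quarter of them. These are the only inexact rounds. If a ball of radius $r$ contains much disc mass, the concentric ball of radius $(1+\varepsilon)r$ contains exponentially more, so it very likely contains a seed. The center of such a ball is then excluded.

In the third stage, $\pi$ runs exactly again and every query has gap $r$. Each query removes little disc mass, so some point survives all $T$ rounds. We put the maximum there.

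**Remark 3.4.** The individual errors can be made small too. With $k=\lceil d^{9/10}\rceil$ and $\varepsilon=d^{-3/5}$, we have $r=(1-o(1))(\kappa_d/T)^{1/d}$ and $\zeta_t\le2d^{-1/10}LT^{-1/d}$. For large $d$, this is below the tolerance that Ozaki and Liu (2026, Corollary 4.4) allow LiP-UCB in every round. Alternatively, one may omit the first stage and regard the seeds as an initial design. The same lower bound then holds for PS with exact maximization after at most $\lceil\beta T\rceil$ prescribed evaluations.

For comparison, we record the minimax constant. It follows from the classical covering and hidden-peak arguments (Appendix A.4).

**Proposition 3.5.** *As $d\to\infty$, both $\underline c(V)$ and $\overline c(V)$ equal $(1+o(1))/\sqrt{2\pi e}$.*

Dividing the two constants gives the following.

**Corollary 3.6.** *Under the assumptions of Theorem 3.1, the $\liminf$ and $\limsup$ in $T$ of $W_T^{\pi,\alpha_d}/V_T$ are both $2\phi_d^{1/d}+o(1)$. They tend to $1$ as $d\to\infty$ if and only if $\phi_d=2^{-d+o(d)}$.*

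By (2), this ratio is eventually below $\sqrt{2e/\pi}<1.316$. The packings conjectured by Torquato and Stillinger (2006), of density $2^{-(0.7786\ldots+o(1))d}$, would make it exceed $1.16$.

## 4 The Noisy Case

Now let $d\ge1$, and let the $\eta_t$ be independent $N(0,\sigma^2)$ variables with known $\sigma>0$.

### 4.1 LiP-UCB

We recall the algorithm of Ozaki and Liu. Put
$$a_T=\min\bigl\{1,\max\{LT^{-1/d},(L^d\sigma^2/T)^{1/(d+2)}\}\bigr\},\qquad M=\lceil\log_2(2/a_T)\rceil.$$
For $0\le m\le M$, let $r_m=2^{-m}/(8L)$. Choose centers $\mathcal Z_m\subset\mathcal X$ whose cells $\{x\in\mathcal X:\|x-z\|\le r_m\}$ cover $\mathcal X$, with $|\mathcal Z_m|$ at most the $r_m$-packing number of $\mathcal X$. Let $S=\sum_m|\mathcal Z_m|$.

A cell with $N_s\ge1$ visits after round $s$ has sample mean $\hat\mu_s$ and confidence radius
$$\gamma_s=\sigma\sqrt{2\Lambda_s/N_s},\qquad\Lambda_s=\log\frac{\pi^2s^2S}{3\delta}.$$
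The envelope $\overline f_t(x)$ is the minimum of $1$ and of
$$\hat\mu_s+\gamma_s+Lr_m+L\|x-z\|\tag{3}$$
over all $s\le t$ and all cells $(z,m)$ visited by round $s$. The next query maximizes $\overline f_t$.

### 4.2 Regret Analysis

For $\delta=T^{-2}$, Ozaki and Liu bound the expected regret by a constant times
$$\Psi_T=(L^d\sigma^2\log T)^{1/(d+2)}T^{(d+1)/(d+2)}.$$
They observe that the minimax rate has no logarithm and ask whether a sharper analysis of LiP-UCB removes it. It does not.

**Theorem 4.1.** *Fix $d$, $L$ and $\sigma$, and let $e^{-T^{1/4}}\le\delta\le1/2$. For all large $T$ and every admissible family of cells, there is $f\in\mathrm{Lip}_L$ on which LiP-UCB, with any initial point and tie-breaking rule, satisfies*
$$\mathbb P(R_T\ge c_d\Psi_T)\ge\tfrac13,\qquad c_d=\tfrac14(512\cdot4^dv_d)^{-1/(d+2)}.$$

**Proof sketch.** The mechanism is the one that separates UCB from MOSS for finitely many arms (Audibert and Bubeck, 2009). We place a small peak inside one cell. If half of the queries fall there, the maximum of the envelope becomes small. This requires many observations near most points of the cube, more than $T$ in total. Appendix B gives the details, including the effect of cells whose noise lowers their bounds.

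## 5 Conclusion

In high dimension, the packing argument for PS gives the correct leading constant once a subexponentially small fraction of inexact rounds is allowed. Any asymptotic bound on that constant is therefore equivalent to an exponential bound on sphere packing density. In the noisy setting, the logarithmic factor in the bound for LiP-UCB is a property of the algorithm.

## 6 Discussion

We do not prove the lower bound of Theorem 3.1 for $\alpha=0$. For exact PS from a single initial point, our results place the ratio to the minimax regret between $1$ and $2\phi_d^{1/d}+o(1)$.

The missing step is to make the exact rule query the seeds. A cone-shaped function attracts PS to a prescribed point. However, PS may first make a nearby query with a high value, and Lipschitz continuity then forbids the low value that a seed needs. Theorem 3.3 does show that an analysis of exact PS which avoids the packing problem cannot tolerate the perturbations allowed here.

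Our noiseless results concern very large horizons. The condition on $r$ in Theorem 3.3 makes $T$ superexponential in $d$, and we have not tried to optimize it.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- C. Bouttier, T. Cesari, M. Ducoffe and S. Gerchinovitz. Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390, 2020.
- H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Ann. of Math.* 157, 2003.
- D. Fotakis and P. Koutris. Online sum-radii clustering. arXiv:1109.5325, 2011.
- K. Gokcesu and H. Gokcesu. Cumulative regret analysis of the Piyavskii–Shubert algorithm and its variants for global optimization. *AAAI*, 2024.
- P. Hansen, B. Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* 16, 1991.
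- G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14, 1978.
- B. Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042, 2025.
- D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.
- N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.
- C. Malherbe and N. Vayatis. Global optimization of Lipschitz functions. *ICML*, 2017.
- Y. Ozaki and C. Liu. Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits. arXiv:2611.40477, 2026.
- S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.* 12, 1972.
- C. A. Rogers. A note on coverings. *Mathematika* 4, 1957.
- B. O. Shubert. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.* 9, 1972.
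- A. G. Sukharev. Optimal strategies of the search for an extremum. *USSR Comput. Math. Math. Phys.* 11, 1971.
- S. Torquato and F. H. Stillinger. New conjectural lower bounds on the optimal density of sphere packings. *Exp. Math.* 15, 2006.
- N. Zubrilina. Beyond Cohn–Elkies. arXiv:2612.31342, 2026.

## Appendix A. Proofs for the Noiseless Analysis

### A.1 Proof of Proposition 3.2

**Lemma A.1.** *Let $s>0$.*

*(a) An $s$-separated subset of $\mathcal X$ has at most $\kappa_d(1+1/s)^d$ points.*

*(b) Every bounded measurable $E\subset\mathbb R^d$ contains an $s$-separated set of at least $\kappa_ds^{-d}\operatorname{vol}E$ points.*

*Proof.* For (a), repeat the set with period $1+s$ in each coordinate. The result is $s$-separated, so it has at most $\kappa_ds^{-d}$ points per unit volume.

For (b), take a periodic $s$-separated set with $\lambda$ points per unit volume. A uniformly random translate has on average $\lambda\operatorname{vol}E$ points in $E$. The largest $s$-separated subset of $E$ is at least this large. Let $\lambda$ tend to $\kappa_ds^{-d}$. ∎

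*Proof of Proposition 3.2.* For $i<j$,
$$f^\star\le\max\hat f_{j-1}=\hat f_{j-1}(x_j)+\zeta_j\le f(x_i)+L\|x_j-x_i\|+\zeta_j.$$
Fix $\gamma\in(0,1)$ and $s>0$. By this inequality, the queries with $\Delta_t>s$ and $\zeta_t\le\gamma s$ are distinct and $(1-\gamma)s/L$-separated. Now use $R_T=\int_0^{L\sqrt d}\#\{t:\Delta_t>s\}\,ds$ and Lemma A.1(a) to get
$$R_T\le\frac L{1-\gamma}\int_0^{\sqrt d}\min\{T,\kappa_d(1+1/u)^d\}\,du+\frac1\gamma\sum_t\zeta_t.\tag{4}$$

Split the integral at $u_0=(\kappa_d/T)^{1/d}$. As $T\to\infty$, it is at most
$$Tu_0+(1+o(1))\frac{\kappa_du_0^{1-d}}{d-1}=(A_d+o(1))T^{(d-1)/d}.$$
The claim follows because $\inf_\gamma\{A_d/(1-\gamma)+\alpha/\gamma\}=(\sqrt{A_d}+\sqrt\alpha)^2$. ∎

### A.2 Proof of Theorem 3.3

**Lemma A.2.** *Let $d\ge2$ and $0<D\le1/(2d)$. A procedure chooses points $x_1,x_2,\dots$ in $\mathcal X$ and receives a radius $\rho_i\in[D,2D]$ after choosing $x_i$. Its choices and its decision to stop are measurable functions of the radii received so far. Suppose that $\|x_j-x_i\|\ge\rho_i$ whenever $i<j$. Then, for some sequence of radii, the procedure stops after $N$ points with*
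$$\sum_{i\le N}v_d\rho_i^d\le40\,d\log(2d).$$

*Proof.* **The radii.** Put $b=D/(1+1/d)$ and $\tau=b/(2d)$, and define
$$K(s)=\frac{\operatorname{vol}\bigl(B(0,b)\cap B(se_1,b)\bigr)}{v_db^d}.$$
This function decreases continuously from $K(0)=1$ to $K(2b)=0$. Let $\xi$ be a random variable with $\mathbb P(\xi>s)=K(s)$ for $s\ge0$. Draw the radii independently with the law of
$$\rho=(1+1/d)\max\{b,\xi\}.$$
Then $\rho\in[D,2D]$ and $\rho\ge\xi+2\tau$. Also $v_d\,\mathbb E\xi^d=\int K(\|z\|)\,dz=v_db^d$, so $\mathbb E\rho^d\le2eb^d$.

The points are $D$-separated, so $N$ is bounded. The event $\{N\ge i\}$ is determined before $\rho_i$ is drawn. Hence
$$\mathbb E\sum_{i\le N}v_d\rho_i^d\le2e\,v_db^d\,\mathbb EN.\tag{5}$$

**A chosen point has small overlap with its predecessors.** Let $H_j=\sum_{i<j}K(\|x_j-x_i\|)$. For $z\in\mathbb R^d$, let $p_i(z)$ be the conditional probability, given the earlier radii, that $\rho_i>\|z-x_i\|+\tau$. Since $e^p(1-p)\le1$,
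$$M_j(z)=\prod_{i\le\min\{j,N\}}e^{p_i(z)}\,\mathbf 1\{\rho_i\le\|z-x_i\|+\tau\}$$
is a nonnegative supermartingale with $M_0(z)=1$.

Suppose that $j\le N$ and $z\in B(x_j,\tau)$. For each $i<j$, we have
$$\rho_i\le\|x_j-x_i\|\le\|z-x_i\|+\tau.$$
Moreover, $\rho\ge\xi+2\tau$ and $\|z-x_i\|-\tau\le\|x_j-x_i\|$ give $p_i(z)\ge K(\|x_j-x_i\|)$. Thus $M_{j-1}(z)\ge e^{H_j}$.

The balls $B(x_j,\tau)$ are disjoint, and $x_j$ is known at time $j-1$. Stop the supermartingale at time $j-1$ if $z\in B(x_j,\tau)$, and at time $N$ if there is no such $j$. Optional stopping gives
$$\mathbb E\sum_{j\le N}e^{H_j}\,\mathbf 1\{z\in B(x_j,\tau)\}\le1.$$
Integrating over $Q=[-b,1+b]^d$, we obtain
$$v_d\tau^d\,\mathbb E\sum_{j\le N}e^{H_j}\le\operatorname{vol}Q.\tag{6}$$

**Many points force large overlaps.** Put $\lambda=Nv_db^d/\operatorname{vol}Q$. By the Cauchy–Schwarz inequality,
$$N+2\sum_{j\le N}H_j=\frac1{v_db^d}\int_Q\Bigl(\sum_{j\le N}\mathbf 1_{B(x_j,b)}\Bigr)^2\ge N\lambda.$$
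Convexity gives $\sum_je^{H_j}\ge Ne^{(\lambda-1)/2}$, so (6) yields
$$\mathbb E\bigl[\lambda e^{(\lambda-1)/2}\bigr]\le(b/\tau)^d=(2d)^d.$$
By Jensen's inequality, $\mathbb E\lambda\le1+2d\log(2d)$. Since $\operatorname{vol}Q\le e$, the right side of (5) is at most $2e^2(1+2d\log(2d))\le40d\log(2d)$. Some outcome satisfies this bound. ∎

*Proof of Theorem 3.3.* We construct queries $x_i$ and numbers $y_i<0$, and report the value $1+Ly_i$ at $x_i$. The PS envelope is then $1+L\hat g_t$, where
$$\hat g_t(x)=\min_{i\le t}\{y_i+\|x-x_i\|\}.$$
The construction produces more than $T$ queries, and we keep the first $T$. Step 5 checks that the data at every stage are consistent with a function in $\mathrm{Lip}_L$.

**Step 1: flattening the envelope.** Follow $\pi$ from its initial point, answering $y_i=2\varepsilon r-\rho_i$ with $\rho_i\in[3r,6r]$. Stop at the first $N$ for which
$$\max_{\mathcal X}\hat g_N\le2\varepsilon r.\tag{7}$$
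For $2\le j\le N$ we have $\hat g_{j-1}(x_j)>2\varepsilon r$, so $\|x_j-x_i\|>\rho_i$ for all $i<j$. Choose the radii by Lemma A.2 with $D=3r$.

Let $G=\{z\in\mathcal X:\hat g_N(z)\ge\varepsilon r\}$. Each point of $\mathcal X\setminus G$ lies within distance $\rho_i-\varepsilon r\le(1-\varepsilon/6)\rho_i$ of some $x_i$. Using $k\le d/3$ and $\beta\le1$, we get
$$\operatorname{vol}(\mathcal X\setminus G)\le40d^2e^{-\varepsilon d/6}\le40d^2(64d^2)^{-2}\le\tfrac18.\tag{8}$$

**Step 2: separated discs.** Let $F=\{0\}^{d-k}\times\mathbb R^k$. The inner and outer discs at $q$ are
$$I(q)=q+\bigl(F\cap B(0,2r)\bigr),\qquad O(q)=q+\bigl(F\cap B(0,(2+\varepsilon)r)\bigr).$$
Let $E$ be the set of $q\in[3r,1-3r]^d$ for which at least half of $I(q)$, in $k$-dimensional measure, lies in $G$. For these $q$ we have $O(q)\subset\mathcal X$. Fubini's theorem, Markov's inequality and (8) give
$$\operatorname{vol}E\ge(1-6r)^d-\tfrac14\ge\tfrac12.$$

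Lift a maximal $10r$-separated subset of a large $k$-dimensional torus to a periodic set $\Gamma\subset\mathbb R^k$. It has at least $1/(v_k(10r)^k)$ points per unit volume. Its $(\varepsilon r/2)$-neighborhood therefore occupies a fraction at least $(\varepsilon/20)^k$ of $\mathbb R^k$.

Let $E'$ consist of the points of $E$ whose last $k$ coordinates lie in that neighborhood. By averaging, we can translate $\Gamma$ so that $\operatorname{vol}E'\ge\frac12(\varepsilon/20)^k$. By Lemma A.1(b), $E'$ contains a $(1+3\varepsilon)r$-separated set of size at least
$$\tfrac12(\varepsilon/20)^k\,\kappa_d\,\bigl((1+3\varepsilon)r\bigr)^{-d}=2^{k-1}T.$$
Choose $J=\lceil\beta T\rceil\le T$ of these points, $q_1,\dots,q_J$, with discs $I_j\subset O_j$.

Distinct outer discs are at distance at least $(1+2\varepsilon)r$. There are two cases.

- If their centers belong to the same point of $\Gamma$, the last $k$ coordinates of the centers differ by at most $\varepsilon r$ in norm. The first $d-k$ coordinates then differ by at least $(1+2\varepsilon)r$, and these coordinates are constant on each disc.
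- Otherwise, the projections of the discs to $F$ are at distance at least $10r-\varepsilon r-2(2+\varepsilon)r\ge(1+2\varepsilon)r$.

Let $\mu$ be the sum of the uniform probability measures on $I_1,\dots,I_J$, restricted to $G$. Its total mass is at least $J/2$.

**Step 3: choosing the seeds.** Independently for each $j$, with probability $1/4$, draw a uniform point of $O_j$. Keep it as a *seed* if $\hat g_N\ge0$ there. We claim that, for every $w\in\mathcal X$,
$$\mathbb P\bigl(\text{no seed in }B(w,(1+\varepsilon)r)\bigr)\le\exp\Bigl(-\tfrac14e^{\varepsilon k/4}\mu(B(w,r))\Bigr).\tag{9}$$

To prove this, let $P_j=I_j\cap G\cap B(w,r)$, and let $w_j$ be the orthogonal projection of $w$ to $q_j+F$. The dilation $a\mapsto a+\varepsilon(a-w_j)$ preserves this plane and moves each point of $P_j$ by less than $\varepsilon r$. The image of $P_j$ therefore lies in $O_j\cap B(w,(1+\varepsilon)r)$. Since $\hat g_N$ is $1$-Lipschitz, it is nonnegative on the image.

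So disc $j$ supplies a seed in the larger ball with probability at least
$$\frac14\Bigl(\frac{1+\varepsilon}{1+\varepsilon/2}\Bigr)^k\mu(P_j)\ge\frac14e^{\varepsilon k/4}\mu(P_j).$$
Independence gives (9).

Call $w\in\mathcal X$ *heavy* if $\mu(B(w,r))>J/(8T)$. Before drawing the seeds, fix a maximal $\varepsilon r$-separated set $\mathcal W$ of heavy points. Call $w\in\mathcal W$ *missed* if $B(w,(1+\varepsilon)r)$ contains no seed. Since $J/T\ge\beta$, inequality (9) shows that each $w\in\mathcal W$ is missed with probability at most $e^{-2d^2}$.

Form $G'$ from $G\cap\bigcup_jI_j$ by making two deletions:

- remove $I_j$ whenever $O_j$ contains a seed;
- remove $B(w,(1+\varepsilon)r)$ for each missed $w$.

A given point is removed by the first deletion with probability at most $1/4$. By a volume comparison, at most $((2+3\varepsilon)/\varepsilon)^d$ points of $\mathcal W$ lie within $(1+\varepsilon)r$ of it. This number is at most $d^d$, because $\beta\le1$ implies $4/\varepsilon\le k\le d$. The second deletion thus removes the point with probability at most $d^de^{-2d^2}\le1/4$.

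It follows that $\mathbb E\mu(G')\ge J/4$. Fix an outcome with $\mu(G')\ge J/4$.

For every $z\in\mathcal X$ at distance at least $(1+2\varepsilon)r$ from all seeds, we now have
$$\mu\bigl(G'\cap B(z,r)\bigr)\le\frac J{8T}.\tag{10}$$
This is immediate if $z$ is not heavy. If $z$ is heavy, some $w\in\mathcal W$ satisfies $\|z-w\|<\varepsilon r$. The distance condition on $z$ forces $w$ to be missed. Then $B(z,r)\subset B(w,(1+\varepsilon)r)$ is disjoint from $G'$.

**Step 4: completing the run.** Query the seeds in any order and answer $y=-(1+2\varepsilon)r$. There are at most $J$ seeds, and they are $(1+2\varepsilon)r$-separated. Hence $\hat g$ is nonnegative at each seed just before it is queried. By (7), each of these rounds has $\zeta_t\le2\varepsilon Lr$. Afterwards $\hat g$ is still nonnegative on $G'$, because $G'\subset G$ lies on discs without seeds.

Now follow $\pi$ for $T$ further rounds, always answering $y=-r$. We claim that after $t\le T$ of these rounds,
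$$\mu\{z\in G':\hat g(z)\ge0\}\ge\frac J4-\frac{tJ}{8T}>0.$$
This holds for $t=0$. If it holds for some $t<T$, the next query $x$ maximizes $\hat g$ and so has $\hat g(x)\ge0$. It is therefore at distance at least $(1+2\varepsilon)r$ from every seed. Its own cone is negative only on $B(x,r)$, so (10) gives the claim for $t+1$.

Consequently, the final envelope $\hat g_{\mathrm{fin}}$ is nonnegative at some point $x^\star\in\mathcal X$.

**Step 5: the function.** We check that $|y_i-y_j|\le\|x_i-x_j\|$ for $i<j$. If $j\le N$, then
$$|y_i-y_j|\le3r\le\rho_i\le\|x_i-x_j\|.$$
If $j>N$, then $y_i\le y_j<0$, because the values used in the three stages satisfy
$$2\varepsilon r-\rho\le-2r\le-(1+2\varepsilon)r\le-r.$$
Also $\hat g_{j-1}(x_j)\ge0$, so $\|x_i-x_j\|\ge-y_i\ge|y_i-y_j|$.

Thus $g=\min\{0,\hat g_{\mathrm{fin}}\}$ is $1$-Lipschitz and satisfies $g(x_i)=y_i\le-r$ for every $i$. Moreover, $-6r\le g\le0$ and $g(x^\star)=0$. Since $6Lr\le1$, the function $f=1+Lg$ belongs to $\mathrm{Lip}_L$. It produces the reported values, and every query has gap at least $Lr$. ∎

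### A.3 Proof of Theorem 3.1

By (1), $A_d\to\infty$. Since $\alpha_d\le1$, Proposition 3.2 gives
$$\sqrt d\;\overline c(W^{\pi,\alpha_d})\le(1+o(1))\kappa_d^{1/d}.$$

For the lower bound, take
$$\varepsilon=2\sqrt{\frac{\log(d^4/\alpha_d)}d},\qquad k=\lceil\varepsilon d\rceil.$$
Then $\varepsilon\to0$ and $\beta\le64\alpha_d/d^2$. Theorem 3.3 therefore applies for all large $d$ and, given $d$ and $L$, for all large $T$.

For such $d$ and $T$, the run departs from $\pi$ in at most $2\beta T\le\alpha_dT$ rounds. By (1), its total error is at most
$$4\beta\varepsilon LrT\le4\beta\varepsilon\sqrt d\,LT^{(d-1)/d}\le\alpha_dLT^{(d-1)/d}.$$
So the run is $\alpha_d$-exact. Since $k/d\le2\varepsilon$,
$$\sqrt d\;\underline c(W^{\pi,\alpha_d})\ge\frac{(\varepsilon/40)^{2\varepsilon}}{1+3\varepsilon}\,\kappa_d^{1/d}=(1-o(1))\kappa_d^{1/d}.$$

Finally, $\kappa_d^{1/d}=2\phi_d^{1/d}v_d^{-1/d}=(2\phi_d^{1/d}+o(1))\sqrt{d/(2\pi e)}$. ∎

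### A.4 Proof of Proposition 3.5

For the lower bound, we use the hidden peak of Malherbe and Vayatis (2017) and Ozaki and Liu (2026), with a different radius. Let $Tv_d\varrho^d=1/(d+1)$, and let $f_z(x)=L(\varrho-\|x-z\|)_+$ with $z$ uniform in $\mathcal X$. For large $T$, we have $f_z\in\mathrm{Lip}_L$.

Fix the randomness of a policy and consider its queries on the zero function. With probability at least $d/(d+1)$, none of them lies in $B(z,\varrho)$. The policy then makes the same queries on $f_z$ and has regret $LT\varrho$. Thus
$$V_T\ge\frac d{d+1}\bigl((d+1)v_d\bigr)^{-1/d}LT^{(d-1)/d}.$$

For the upper bound, Rogers (1957) gives periodic coverings of $\mathbb R^d$ by equal balls with density $O(d\log d)$, which is at most $d^2$ for large $d$. Scale such a covering to radius $\varrho=(d^4/(v_dT))^{1/d}$. For large $T$, at most $T/d$ of its balls meet $\mathcal X$. Project their centers to $\mathcal X$ to obtain a set $Z$. Then $f_Z=\max_Zf$ satisfies $f^\star-f_Z\le L\varrho$.

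Run PS with all queries and maximizations restricted to $Z$. The gaps $a_t=f_Z-f(x_t)$ satisfy $a_i\le L\|x_j-x_i\|$ for $i<j$. A point with $a_t>0$ is therefore never repeated, so at most $T/d$ of these gaps are positive. The argument for (4), with $T/d$ in place of $T$ and no errors, gives
$$R_T\le LT\varrho+(A_d+o(1))L(T/d)^{(d-1)/d}\qquad(T\to\infty).$$
By (1), it follows that $\sqrt d\;\overline c(V)\le(d^{4/d}+O(1/d))v_d^{-1/d}$. Both bounds on the coefficient of $LT^{(d-1)/d}$ are $(1+o(1))\sqrt{d/(2\pi e)}$. ∎

## Appendix B. Proofs for the Noisy Analysis

*Proof of Theorem 4.1.* All asymptotics here are for $T\to\infty$ with $d,L,\sigma$ fixed. The covering and packing conditions on the cells give $S=\Theta(T^{d/(d+2)})$. Hence $\log S\ge\frac14\log T$ for large $T$.

**The function.** Let $h_T=4c_d\Psi_T/T$. Since $h_T\to0$ and $Lr_M=o(h_T)$, some scale $m$ satisfies
$$h:=Lr_m\in(h_T/2,h_T].$$
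Fix $z_0\in\mathcal Z_m$ and take $f(x)=(h-L\|x-z_0\|)_+$.

**Two events.** For a fixed cell, let $\Sigma_n$ be the sum of the noise over its first $n$ visits. We consider only values of $n$ reached by round $T$. Visits are predictable, so the maximal inequality for the exponential supermartingale gives
$$\mathbb P(\Sigma_j\le-u\text{ for some }j\le n)\le e^{-u^2/(2n\sigma^2)}.\tag{11}$$
The same bound holds for $-\Sigma_j$.

Apply this with $u=\sigma\sqrt{2n\Lambda_n}$. We have $\sum_{n\ge1}2Se^{-\Lambda_n}=\delta$, and $\Lambda_n\le\Lambda_s$ for $n\le s$. So, with probability at least $1-\delta$, the mean noise of every visited cell at every time $s$ is at most $\gamma_s$ in absolute value. Call this event $\mathcal E_1$.

Call a cell *unlucky* if $\Sigma_n\le-\sigma\sqrt{n\log(S)/2}$ for some $n\ge1$. Applying (11) on each dyadic range of $n$ shows that a cell is unlucky with probability at most $(1+\log_2T)S^{-1/8}$.

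Let $U$ be the union of the closed balls of radius $4h/L$ around the centers of unlucky cells. Each ball has volume $O(\log T/S)$, so $\mathbb E\operatorname{vol}U\to0$. Put $\mathcal E_2=\{\operatorname{vol}U\le1/4\}$. For large $T$, we have $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1/3$.

**Small regret is impossible on both events.** Suppose that $R_T<hT/2$. Every query outside the cell $(z_0,m)$ has gap $h$, so this cell receives more than $T/2$ visits. Let round $t+1$ be its last visit. Its confidence radius after round $t$ is $O(T^{-3/8})=o(h)$. By the selection rule, (3) and $\mathcal E_1$,
$$\max\overline f_t=\overline f_t(x_{t+1})\le3h+2\gamma_t\le4h<1.$$

For each $x\in\mathcal X$, some cell $(z,m')$ and time $s\le t$ must therefore satisfy
$$\hat\mu_s+\gamma_s+Lr_{m'}+L\|x-z\|\le4h.$$
Since $f\ge0$, the event $\mathcal E_1$ gives $\hat\mu_s+\gamma_s\ge0$. So this whole cell lies within distance $4h/L$ of $x$.

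If $x\notin U$, the cell is not unlucky. Using $\Lambda_s\ge\log S$, we get
$$4h\ge\hat\mu_s+\gamma_s\ge\sigma\sqrt{\frac{\log S}{2N_s}},\qquad\text{so}\qquad N_s\ge\frac{\sigma^2\log T}{128h^2}.$$
Thus every $x\in\mathcal X\setminus U$ has at least this many queries within distance $4h/L$. Integrating over $x$ gives
$$Tv_d(4h/L)^d\ge\frac34\cdot\frac{\sigma^2\log T}{128h^2}.$$
By the definition of $c_d$, this says $h^{d+2}\ge3h_T^{d+2}$, which contradicts $h\le h_T$.

Hence $R_T\ge hT/2\ge c_d\Psi_T$ on $\mathcal E_1\cap\mathcal E_2$. ∎
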